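# The Continuity Theorem for Weakly Approaching Random Distribution Laws: Exact Conditions beyond Tightness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belyaev's continuity theorem says that random laws weakly approach a tight sequence of non-random laws in probability if and only if the differences of the characteristic functions tend to zero in probability at every point. We let both sequences be random laws on $\mathbf R^d$ and find all reference sequences for which this criterion is valid for every approximating sequence. If approach is tested with all bounded continuous functions, they are exactly the tight sequences. If it is measured by the bounded Lipschitz distance, they are the sequences carried, up to an arbitrarily small expected mass, by a bounded number of random unit cubes. If it is tested with bounded uniformly continuous functions, the exact condition is arithmetic: one may also use the cubes indexed by a bounded number of non-random subsets of $\mathbb Z^d$ with distinct subset sums. For non-random laws, the last condition determines when pointwise merging of characteristic functions forces merging in the Lévy–Prokhorov metric.

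*Key words:* random distribution laws, weak approach, merging, characteristic functions, tightness, quasi-independent sets, Sidon sets

*2020 AMS subject classification:* Primary 60B10, 60E10; secondary 43A46, 60G57

## 1 Introduction

In resampling and in related problems, one sequence of laws is used to approximate another, and neither has to converge. Belyaev [1], and Belyaev and Sjöstedt-de Luna [2], treated this situation through the notion of weakly approaching sequences. The main result of [1], Theorem 2 there, concerns a uniformly tight sequence $(Y_n)$ of real random variables. It states that the conditional laws $\mathcal L(X_n\mid Z_n)$ weakly approach $\mathcal L(Y_n)$ in probability if and only if the differences of their characteristic functions tend to zero in probability at each point. Some assumption on $(Y_n)$ is needed, as the normal laws $N(0,n)$ and $N(0,2n)$ show. We ask what the weakest assumption is.

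The general theory of merging for non-tight sequences was developed by Dudley [8], D'Aristotile, Diaconis and Freedman [5], and Davydov and Rotar [6]. Without tightness the class of test functions matters. For example, the point masses at $n$ and $n+1/n$ are separated by a bounded continuous function. For this reason [6] uses bounded uniformly continuous functions, and proves that for non-random laws they give merging in the Lévy–Prokhorov metric. Kojevnikov [9] has recently given continuity theorems for the merging of conditional laws on $\mathbf R^d$. These again assume that at least one of the sequences is asymptotically tight.

Our main result, Theorem 2 in Section 2, gives the necessary and sufficient assumption on the reference sequence for each of three modes of approach. Both sequences may be random. Under tightness the three modes coincide, so each part of the theorem extends the theorem of [1].

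- For bounded continuous test functions, tightness cannot be weakened. Theorem 1 shows what must be added to the criterion in its absence.
- For the bounded Lipschitz distance, the exact assumption is *cluster tightness*. It allows a bounded number of clusters with arbitrary random positions, in the spirit of the concentration-compactness principle of Lions [12].
- For bounded uniformly continuous test functions, the exact assumption is a strictly weaker arithmetic condition, which we call *Sidon tightness*.

The third case is the principal one. Its proof rests on tools from the theory of Sidon sets due to Drury [7], Pisier [14], Bourgain [4] and Rodríguez-Piazza [15], which are credited where they are used. To our knowledge they have not been connected with the continuity theorem before.

We write $\mu(c)=\int c\,d\mu$, $I(\cdot)$ for an indicator, and $|A|$ for the cardinality of $A$. For a function $w$ on $\mathbb Z^d$ we put $w(A)=\sum_{k\in A}w(k)$. The spaces of real bounded continuous and bounded uniformly continuous functions on $\mathbf R^d$ are $\mathcal C_b$ and $\mathcal C_u$. Further, $\mathcal B=\{c\in\mathcal C_b:|c|\le1\}$, and $\mathcal B_L$ consists of the 1-Lipschitz functions in $\mathcal B$. The variable $\theta$ runs over the torus $\mathbb T^d=(\mathbf R/2\pi\mathbb Z)^d$. The symbol $E^*$ denotes expectation over auxiliary random variables only.

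The following laws illustrate the result. Let $K_n,K_n'$ be independent and uniform on $\{1,\dots,n\}$. The law of $2^{K_n}$ gives mass at most $1/n$ to every unit interval, yet the criterion is valid for it with uniformly continuous test functions. For the laws of $K_n$ and of $2^{K_n}+2^{K_n'}$ it is not valid. These examples are treated at the end of Section 2.

## 2 Weakly approaching sequences without tightness

For each $n$, let $\mu_n$ and $\nu_n$ be random laws on $\mathbf R^d$, defined on a common probability space which may depend on $n$. One may think of $\mu_n=\mathcal L(X_n\mid Z_n)$ and $\nu_n=\mathcal L(Y_n\mid Z_n)$. Let $f_n$ and $g_n$ be their characteristic functions, and put
$$\sigma_n:=\mu_n-\nu_n,\qquad D_n(c):=E|\sigma_n(c)|,\qquad \beta(\mu_n,\nu_n):=\sup_{c\in\mathcal B_L}|\sigma_n(c)|.$$
Suprema over $\mathcal B_L$ can be restricted to a countable subset that is dense for locally uniform convergence, so they are measurable. The criterion under study is
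$$f_n(t)-g_n(t)\xrightarrow{P}0\quad\text{for each }t\in\mathbf R^d.\tag{1}$$

**Definition 1** *The sequences $(\mu_n)$ and $(\nu_n)$ approach each other in probability*

- *weakly, if $D_n(c)\to0$ for every $c\in\mathcal C_b$;*
- *in metric, if $E\beta(\mu_n,\nu_n)\to0$;*
- *u-weakly, if $D_n(c)\to0$ for every $c\in\mathcal C_u$.*

**Remark.** The variables involved are bounded, so convergence in mean is the same as convergence in probability. Thus the first mode is the one used in [1]. Each $D_n$ is a seminorm with $D_n(c)\le2\|c\|_\infty$. Hence the real or complex functions with $D_n(c)\to0$ form a linear space closed under uniform limits. Since the multiples of $\mathcal B_L$ are uniformly dense in $\mathcal C_u$, u-weak approach can be tested on $\mathcal B_L$. Each of the first two modes implies the third, and the third implies (1). $\square$

**Definition 2** *A set $\Lambda\subset\mathbb Z^d$ is quasi-independent (q.i.) if distinct finite subsets of $\Lambda$ have distinct sums.*

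For a finite set $B\subset\mathbb Z^d$ and $v\in\{-1,0,1\}^B$, write $s(v)=\sum_kv_kk$ and $|v|=\sum_k|v_k|$. Then $B$ is q.i. exactly when $s(v)\ne0$ for all $v\ne0$. Finite unions of q.i. sets are the basic examples of Sidon sets, which explains the name used below.

Let $Q_k=k+[0,1)^d$ and $p_n(k)=\nu_n(Q_k)$ for $k\in\mathbb Z^d$. By a *random $N$-set* we mean a random subset of $\mathbb Z^d$ with at most $N$ points, defined on the same space as $\nu_n$.

**Definition 3** *The sequence $(\nu_n)$ is called tight, cluster tight or Sidon tight if for each $\varepsilon>0$ there is an integer $N$ such that, for every $n$, the corresponding condition holds:*

- *(tight) $E\nu_n([-N,N]^d)\ge1-\varepsilon$;*
- *(cluster tight) $Ep_n(S_n)\ge1-\varepsilon$ for some random $N$-set $S_n$;*
- *(Sidon tight) for some random $N$-set $S_n$ and some non-random q.i. sets $\Lambda_{n1},\dots,\Lambda_{nN}$,*
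$$Ep_n(S_n\cup\Lambda_{n1}\cup\dots\cup\Lambda_{nN})\ge1-\varepsilon.\tag{2}$$

Each of these properties implies the next.

The first lemma is a standard Baire category argument. For non-random laws its last assertion is known; see Pachl [13] and Davydov and Rotar [6]. For $\mathcal K=\mathcal B$ or $\mathcal K=\mathcal B_L$, put
$$T_R(\mathcal K):=\sup_n\ \sup\{D_n(c):c\in\mathcal K,\ c(x)=0\text{ for }|x|\le R\}.$$

**Lemma 1** *If $D_n(c)\to0$ for every $c\in\mathcal K$, then $T_R(\mathcal K)\to0$ as $R\to\infty$. In the case $\mathcal K=\mathcal B_L$ we also have $\sup_{c\in\mathcal B_L}D_n(c)\to0$.*

*Proof.* For $c\in\mathcal K$, let $c^R$ be $c$ truncated at the levels $\pm(R+1-|x|)_+$. Then $c^R\in\mathcal K$, $c^R=c$ for $|x|\le R$, and $c^R=0$ for $|x|\ge R+1$.

Under locally uniform convergence, $\mathcal K$ is completely metrizable, and each $D_n$ is continuous by dominated convergence. Fix $\varepsilon>0$. The closed sets $\{c:D_n(c)\le\varepsilon\text{ for all }n\ge m\}$, $m\ge1$, cover $\mathcal K$. By Baire's theorem there are $m$, $R$ and $c_0\in\mathcal K$ such that the $m$th set contains every member of $\mathcal K$ that agrees with $c_0$ for $|x|\le R$.

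If $c\in\mathcal K$ vanishes for $|x|\le R+1$, then $c_0^R$ and $c_0^R+c$ are two such members. Hence $D_n(c)\le2\varepsilon$ for $n\ge m$. For the finitely many $n<m$, the same bound holds after enlarging the ball on which $c$ vanishes, because the measures $E\mu_n+E\nu_n$ are finite. This proves the first assertion.

Now let $\mathcal K=\mathcal B_L$. The functions $c^R$ form a totally bounded set in the supremum norm, so $\sup_cD_n(c^R)\to0$. Also $(c-c^R)/2\in\mathcal B_L$. Therefore $\limsup_n\sup_cD_n(c)\le2T_R(\mathcal B_L)$ for every $R$. $\square$

This gives a criterion for weak approach with no assumption on either sequence. For non-random laws it reduces to Prokhorov's theorem for signed measures; see Bogachev [3], Section 8.6.

**Theorem 1 (Continuity theorem with a tail condition)** *The sequences $(\mu_n)$ and $(\nu_n)$ weakly approach each other in probability if and only if (1) holds and $T_R(\mathcal B)\to0$ as $R\to\infty$.*

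*Proof.* Necessity follows from the Remark and Lemma 1. Conversely, a smooth compactly supported function can be written as $\phi(x)=\int e^{it\cdot x}h(t)\,dt$ with $h$ integrable. By (1) and dominated convergence,
$$E\sup_y|\sigma_n(\phi(\cdot-y))|\le\int|h(t)|\,E|f_n(t)-g_n(t)|\,dt\to0.\tag{3}$$
By uniform approximation, (1) alone therefore gives $D_n(c)\to0$ for every continuous $c$ with compact support. For $c\in\mathcal B$ we have $c-c^R\in\mathcal B$, and so $\limsup_nD_n(c)\le T_R(\mathcal B)$ for every $R$. $\square$

The next four lemmas prepare the sufficiency parts of the main theorem. Lemma 2 is a classical computation with Riesz products. The analogue of its second part for general Sidon sets is due to Drury [7].

**Lemma 2** *Let $\Lambda$ be q.i.*

*(i) If $\Lambda$ is finite, then $\sum_{v:\,s(v)=m}2^{-|v|}\le1$ for every $m\in\mathbb Z^d$, where $v\in\{-1,0,1\}^\Lambda$.*

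*(ii) For $0<a\le1$ there is a finite complex measure $\tau$ on $\mathbb T^d$ such that*
$$\Big|\int e^{im\cdot\theta}\tau(d\theta)-I(m\in\Lambda)\Big|\le2a^2,\qquad m\in\mathbb Z^d.$$

*Proof.* For finite $\Lambda$ and real $\omega$, consider
$$R_{a,\omega}(\theta):=\prod_{k\in\Lambda}\bigl(1+a\cos(k\cdot\theta+\omega)\bigr)=\sum_v(a/2)^{|v|}e^{-is(v)\cdot\theta-i\omega\sum_kv_k}.$$
This function is non-negative, and by quasi-independence its mean over $\theta$ is 1. Its Fourier coefficients therefore have modulus at most 1. Taking $a=1$ and $\omega=0$ gives (i).

Let the density of $\tau$ with respect to normalized Haar measure be the average of $(2/a)e^{i\omega}R_{a,\omega}$ over $\omega\in[0,2\pi]$. Then $\|\tau\|\le2/a$ and
$$\int e^{im\cdot\theta}\tau(d\theta)=\frac2a\sum_{v:\ s(v)=m,\ \sum_kv_k=1}(a/2)^{|v|}.$$
The terms with $|v|=1$ give $I(m\in\Lambda)$. All other terms have $|v|\ge3$, and by (i) they contribute at most $2a^2$. For infinite $\Lambda$, take a weak* limit point of the measures obtained from finite sets increasing to $\Lambda$. $\square$

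Let $\psi(x)=\prod_{l=1}^d(1-|x_l|)_+$, and put $\chi_A=\sum_{k\in A}\psi(\cdot-k)$ for $A\subset\mathbb Z^d$. The integer translates of $\psi$ sum to 1. Hence $0\le\chi_A\le1$, and with $A^+:=A+\{0,1\}^d$ we have $\chi_{A^+}=1$ on $\bigcup_{k\in A}Q_k$.

**Lemma 3** *Assume (1).*

*(i) The variables $V_n:=\sup_{k\in\mathbb Z^d}\sup_{c\in\mathcal B_L}|\sigma_n(\chi_{\{k\}}c)|$ satisfy $EV_n\to0$.*

*(ii) If $\Gamma\subset\mathbb Z^d$ is a finite union of translates of q.i. sets, then $D_n(\chi_\Gamma c)\to0$ for every $c\in\mathcal B_L$.*

*Proof.* We have $\chi_{\{k\}}c=\phi_k(\cdot-k)$, where $\phi_k=\psi\,c(\cdot+k)$ belongs to $\Phi:=\{\psi c':c'\in\mathcal B_L\}$. Fix $\eta>0$. The functions in $\Phi$ vanish outside $(-1,1)^d$, and $\Phi$ is totally bounded in the supremum norm. So there is a finite set $\Phi_\eta$ of smooth functions vanishing outside $(-1,1)^d$ such that every member of $\Phi$ is within $\eta$ of a member of $\Phi_\eta$. Applying (3) to these functions gives $\limsup EV_n\le2\eta$. This proves (i).

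For (ii), split $\Gamma$ into finitely many disjoint translates of q.i. sets, on each of which all the $\phi_k$ are within $\eta$ of the same member of $\Phi_\eta$. Up to a uniform error $2^d\eta$, the function $\chi_\Gamma c$ is then a finite sum of functions
$$u=\sum_{k\in\Lambda}\phi(\cdot-k),$$
with $\Lambda$ q.i. and $\phi$ continuous with compact support. It suffices to show that $D_n(u)\to0$.

Put $u_\theta(x)=\sum_{k\in\mathbb Z^d}e^{ik\cdot\theta}\phi(x-k)$ for $\theta\in[0,2\pi)^d$. These functions are bounded by $M:=\sup_x\sum_k|\phi(x-k)|$. The function $e^{-i\theta\cdot x}u_\theta(x)$ is continuous and $\mathbb Z^d$-periodic in $x$. Thus $u_\theta$ is a uniform limit of linear combinations of exponentials $e^{it\cdot x}$, and (1) gives $D_n(u_\theta)\to0$ for every $\theta$.

With $\tau$ from Lemma 2, the function $\int u_\theta\,\tau(d\theta)$ is uniformly within $2a^2M$ of $u$. Hence
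$$D_n(u)\le4a^2M+\int D_n(u_\theta)\,|\tau|(d\theta).$$
The integral tends to zero by dominated convergence, and $a$ is arbitrary. $\square$

The q.i. sets in (2) change with $n$, whereas Lemma 3 needs a fixed set. We obtain one by random selection, a device used in this setting by Pisier [14] and Bourgain [4].

**Lemma 4** *Let $B\neq\emptyset$ and $C$ be finite q.i. sets, and let $w\ge0$ on $B$. There is $B'\subset B$ such that $C\cup B'$ is q.i. and*
$$w(B')\ge\tfrac14w(B)-3^{|C|}\max_Bw.$$

*Proof.* Let $F=\{s(v):v\in\{-1,0,1\}^C\}$, so that $F=-F$ and $|F|\le3^{|C|}$. Form $B^*\subset B$ by keeping each point independently with probability $1/4$. Obtain $B'$ by deleting from $B^*$ the support of every $v\ne0$ that is supported in $B^*$ and has $s(v)\in F$. No non-zero $v$ supported in $B'$ has $s(v)\in F$. So $B'$ is disjoint from $C$, and $C\cup B'$ is q.i.

By Lemma 2(i), the expected number of deleted points is at most
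$$\sum_{m\in F}\ \sum_{v:\,s(v)=m}|v|4^{-|v|}\le|F|.$$
Thus $E^*w(B')\ge w(B)/4-|F|\max_Bw$, and some outcome has the required weight. $\square$

**Lemma 5** *Let $(\nu_n)$ be Sidon tight and $\varepsilon>0$. There are an integer $N$, random $N$-sets $S_n$, and a finite union $\Gamma$ of q.i. sets, non-random and independent of $n$, such that $Ep_n(S_n\cup\Gamma)\ge1-\varepsilon$ for infinitely many $n$.*

*Proof.* Let $\gamma$ be the supremum of $\limsup_nEp_n(S_n\cup\Gamma)$ over all triples $(N,(S_n),\Gamma)$ of this kind. Suppose that $\gamma<1$. Take $N_0$, $S_n^0$ and $\Lambda_{nl}$ satisfying (2) with $\varepsilon_0=(1-\gamma)/3$, and put $\delta=\varepsilon_0/N_0$.

Choose a triple whose upper limit exceeds $\gamma-\delta/16$. By enlarging $N$ we may assume that $S_n\supset S_n^0$. From now on, let $n$ run over a subsequence along which
$$Ep_n(S_n\cup\Gamma)\to\gamma'\in(\gamma-\delta/16,\ \gamma].$$
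Put $w_n(k)=E[p_n(k)I(k\notin S_n\cup\Gamma)]$. For every non-random set $A$,
$$Ep_n(S_n\cup\Gamma\cup A)=Ep_n(S_n\cup\Gamma)+w_n(A).\tag{4}$$
By (2) and (4), $w_n(\bigcup_l\Lambda_{nl})>\varepsilon_0$ for large $n$. So there are finite q.i. sets $B_n$ with $w_n(B_n)\ge\delta$.

Let $B_n^M$ consist of the $M$ points of $B_n$ of largest weight, or of all points if there are fewer. Suppose that for some $M$ we had $w_n(B_n^M)\ge\delta/2$ infinitely often. Adding $B_n^M$ to $S_n$ would then give an upper limit at least $\gamma'+\delta/2>\gamma$, which is impossible. Hence, for every $M$ and all large $n$, the set $B_n\setminus B_n^M$ has weight at least $\delta/2$. Each of its points has weight at most $1/M$.

Given a finite q.i. set $C$, choose $M\ge16\cdot3^{|C|}/\delta$ and apply Lemma 4 to $B_n\setminus B_n^M$. For every large $n$ we obtain a finite q.i. set $C'\supset C$ with $w_n(C')\ge\delta/16$. Starting from the empty set, we can therefore construct finite q.i. sets $C_1\subset C_2\subset\cdots$ and indices $n_1<n_2<\cdots$ with $w_{n_j}(C_j)\ge\delta/16$.

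The union $\Lambda=\bigcup_jC_j$ is q.i. By (4), replacing $\Gamma$ with $\Gamma\cup\Lambda$ gives an upper limit at least $\gamma'+\delta/16>\gamma$. This contradiction shows that $\gamma=1$. $\square$

For necessity we need perturbations of $\nu_n$ with small Fourier transforms. Below, $r_k$ are independent symmetric signs, and $\xi_k,\xi_k'$ are independent standard normal variables. We quote the following estimate; see also Lefèvre, Li, Queffélec and Rodríguez-Piazza [11], Theorem 3.4.

**Proposition 1 (Rodríguez-Piazza [15])** *There is an absolute constant $K$ with the following property. If $A\subset\mathbb Z^d\setminus\{0\}$ is finite and $q(A)$ is the largest cardinality of a q.i. subset of $A$, then for all complex numbers $a_k$,*
$$E^*\sup_\theta\Big|\sum_{k\in A}r_ka_ke^{ik\cdot\theta}\Big|\le K\Big(q(A)\sum_{k\in A}|a_k|^2\Big)^{1/2}.$$

The same bound holds with $\xi_k$ in place of $r_k$, by conditioning on the $|\xi_k|$ and applying Jensen's inequality.

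The next lemma and its argument are due to Bourgain [4]. We include a proof for completeness.

**Lemma 6** *There is an absolute constant $\kappa\ge2$ such that the following holds. If $B_1,\dots,B_J$ are disjoint non-empty finite q.i. sets with $|B_{j+1}|\ge\kappa|B_j|$, then there are $B_j'\subset B_j$ with $|B_j'|\ge|B_j|/8$ whose union is q.i.*

*Proof.* For $D>0$, the number of $z\in\mathbb Z^b$ with $\sum|z_k|\le D$ is at most
$$2^{\min(b,\lfloor D\rfloor)}\binom{b+\lfloor D\rfloor}{b}\le\Big(\frac{4e\max(b,D)}{\min(b,D)}\Big)^{\min(b,D)}.\tag{5}$$
Write $b_l=|B_l|$ and fix $j$. Call $v\in\{-1,0,1\}^{B_j}$ *cancellable* if there are integers $z_k$ such that
$$s(v)=\sum_{l\ne j}\sum_{k\in B_l}z_kk,\qquad b_l\sum_{k\in B_l}|z_k|\le b_j|v|\quad\text{for all }l\ne j.$$
The zero vector is cancellable. So is the sum of two cancellable vectors with disjoint supports.

Let $F$ be the set of values $s(v)$ of cancellable vectors. Put $u_l=\max(b_l/b_j,\,b_j/b_l)\ge\kappa^{|l-j|}$. Using (5) with $b=b_l$ and $D=b_j^2/b_l$, we get
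$$\log|F|\le b_j\sum_{l\ne j}\frac{\log(4eu_l^2)}{u_l}\le2b_j\sum_{m\ge1}\frac{\log(4e\kappa^{2m})}{\kappa^m}.$$
Choose $\kappa$ so large that this gives $|F|\le2^{b_j/8}$.

Keep each point of $B_j$ independently with probability $1/4$, obtaining $B^*$. Let $\ell$ be the largest value of $|v|$ among cancellable vectors supported in $B^*$. By Lemma 2(i),
$$E^*2^\ell\le\sum_{v:\,s(v)\in F}2^{|v|}4^{-|v|}\le|F|.$$
Jensen's inequality gives $E^*\ell\le b_j/8$, so $|B^*|-\ell\ge b_j/8$ for some outcome. For this outcome, remove from $B^*$ the support of a cancellable vector attaining $\ell$, and call the rest $B_j'$. By maximality of $\ell$, no non-zero cancellable vector is supported in $B_j'$.

Do this for every $j$. Suppose that $\sum_js(v^{(j)})=0$, where the vectors $v^{(j)}\in\{-1,0,1\}^{B_j'}$ are not all zero. For an index $j$ maximizing $b_j|v^{(j)}|$, the vector $v^{(j)}$ is non-zero and cancellable. This is a contradiction. $\square$

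The first half of the next proof follows the level-set method of [4]. The second half is the Gaussian comparison behind Chevet's inequality; see Ledoux and Talagrand [10], Section 3.3.

**Lemma 7** *Let $A\subset\mathbb Z^d\setminus\{0\}$ be finite. Let $\pi(k)$, $k\in A$, be random variables with $0\le\pi(k)\le\eta$ and $\pi(A)\le1$. Assume that $E\pi(\Lambda)\le\eta$ for every non-random q.i. set $\Lambda\subset A$. Then, with an absolute constant $K_1$,*
$$E^*\sup_\theta E\Big|\sum_{k\in A}r_k\pi(k)e^{ik\cdot\theta}\Big|\le K_1\sqrt\eta,\tag{6}$$
*where the inner expectation is over $\pi$ with the signs held fixed.*

*Proof.* Put $w(k)=E\pi(k)$ and $L=\kappa^2$. For $j\ge0$, let
$$A_j=\{k\in A:L^{-j-1}<w(k)\le L^{-j}\}.$$
Let $B_j$ be a largest q.i. subset of $A_j$, and put $x_j=L^{-j}|B_j|$. Only finitely many $x_j$ are non-zero. Call $j$ *dominant* if $x_j>0$ and $x_j\ge\kappa^{-|l-j|}x_l$ for all $l$.

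Suppose that $x_l>0$. By the triangle inequality, an index $j$ maximizing $\kappa^{-|l-j|}x_j$ is dominant, and it satisfies $x_l\le\kappa^{-|l-j|}x_j$. Hence $\sum_lx_l\le3\sum_{j\text{ dominant}}x_j$.

For dominant indices $l<j$ we have $|B_j|\ge\kappa^{j-l}|B_l|$. Lemma 6 therefore gives a q.i. set $\Lambda\subset A$ with $w(\Lambda)\ge(8L)^{-1}\sum_{j\text{ dominant}}x_j$. Since $w(\Lambda)\le\eta$, we get $\sum_lx_l\le24L\eta$. Applying Proposition 1 to each $A_j$, and then the Cauchy–Schwarz inequality, we obtain
$$E^*\sup_\theta\Big|\sum_k\xi_kw(k)e^{ik\cdot\theta}\Big|\le K\sum_j\bigl(x_jw(A_j)\bigr)^{1/2}\le K\sqrt{24L\eta}.\tag{7}$$

Now let $\mathcal Y$ be the set of vectors $y=(E[\pi(k)W])_{k\in A}$, where $W$ ranges over real random variables with $|W|\le1$. Then $|y_k|\le w(k)$, and $E|\sum_ka_k\pi(k)|=\sup_{y\in\mathcal Y}\sum_ka_ky_k$ for real $a_k$. Consider the centred Gaussian processes
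$$U_{y,\theta}=\sum_k\xi_ky_k\cos(k\cdot\theta),\qquad U'_{y,\theta}=\sqrt2\sum_k\xi_k'y_k+\sqrt2\sum_k\xi_kw(k)\cos(k\cdot\theta).$$
For $|a|,|a'|\le1$ and $y,y'\in\mathcal Y$,
$$(y_ka-y_k'a')^2\le2(y_k-y_k')^2+2w(k)^2(a-a')^2.$$
So the variance of each increment of $U$ is at most that of the corresponding increment of $U'$. The Sudakov–Fernique inequality then gives $E^*\sup U\le E^*\sup U'$. Moreover,
$$E^*\sup_y\sum_k\xi_k'y_k=E\,E^*\Big|\sum_k\xi_k'\pi(k)\Big|\le E\Big(\sum_k\pi(k)^2\Big)^{1/2}\le\sqrt\eta.$$
Together with (7), this yields
$$E^*\sup_\theta E\Big|\sum_k\xi_k\pi(k)\cos(k\cdot\theta)\Big|\le\sqrt2\,\bigl(1+K\sqrt{24L}\bigr)\sqrt\eta.$$
The same argument applies to the sine. This proves (6) with $\xi_k$ in place of $r_k$. Finally, write $\xi_k=r_k|\xi_k|$ and apply Jensen's inequality in the variables $|\xi_k|$. This gives (6) at the cost of a factor $\sqrt{\pi/2}$. $\square$

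We come to the main result. In its statement, "every $(\mu_n)$" includes random laws defined on extensions of the probability spaces that carry the $\nu_n$.

**Theorem 2 (Exact range of the continuity theorem)** *Let $(\nu_n)$ be a sequence of random laws on $\mathbf R^d$.*

*(i) Condition (1) is equivalent to weak approach in probability for every $(\mu_n)$ if and only if $(\nu_n)$ is tight.*

*(ii) Condition (1) is equivalent to approach in metric in probability for every $(\mu_n)$ if and only if $(\nu_n)$ is cluster tight.*

*(iii) Condition (1) is equivalent to u-weak approach in probability for every $(\mu_n)$ if and only if $(\nu_n)$ is Sidon tight.*

*If the condition on $(\nu_n)$ in (i) or (iii) fails, there is a counterexample in which each $\mu_n$ is a measurable function of $\nu_n$ and $\sup_{|t|\le T}E|f_n(t)-g_n(t)|\to0$ for every $T$.*

*Proof.* Each mode of approach implies (1), so only the converse implication is in question.

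**(Sufficiency.)** Let $|c|\le1$ and $0\le\chi\le1$. Since $\mu_n$ and $\nu_n$ are probability measures,
$$|\sigma_n((1-\chi)c)|\le\mu_n(1-\chi)+\nu_n(1-\chi)=2\nu_n(1-\chi)-\sigma_n(\chi).$$
Therefore
$$|\sigma_n(c)|\le|\sigma_n(\chi c)|+|\sigma_n(\chi)|+2\nu_n(1-\chi).\tag{8}$$
Assume (1) and fix $\varepsilon>0$. In case (i), take a continuous compactly supported $\chi$ with $E\nu_n(1-\chi)\le\varepsilon$ for all $n$. As noted after (3), $D_n(\chi c)\to0$ and $D_n(\chi)\to0$ for $c\in\mathcal B$. Hence $\limsup D_n(c)\le2\varepsilon$.

For the other two cases, let $S_n$ be a random $N$-set and let $\Gamma\subset\mathbb Z^d$. Use (8) with $\chi=\chi_{\Gamma^+}+\chi_{S_n^+\setminus\Gamma^+}$. The second term is a sum of at most $2^dN$ translates of $\psi$, and the constant 1 belongs to $\mathcal B_L$. So for all $c\in\mathcal B_L$,
$$|\sigma_n(c)|\le|\sigma_n(\chi_{\Gamma^+}c)|+|\sigma_n(\chi_{\Gamma^+})|+2^{d+1}NV_n+2\bigl(1-p_n(S_n\cup\Gamma)\bigr).\tag{9}$$
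In case (ii), take $\Gamma=\emptyset$ and $S_n$ from Definition 3. The right-hand side of (9) is then independent of $c$, and Lemma 3(i) gives $\limsup E\beta(\mu_n,\nu_n)\le2\varepsilon$.

In case (iii), suppose that $D_n(c)\ge3\varepsilon$ along a subsequence, for some $c\in\mathcal B_L$. The corresponding subsequence of $(\nu_n)$ is Sidon tight. Apply Lemma 5 to it to obtain $N$, $S_n$ and $\Gamma$. The set $\Gamma^+$ is a finite union of translates of q.i. sets. By Lemma 3, the expectations of the first three terms on the right of (9) tend to zero. The expectation of the last term is at most $2\varepsilon$ for infinitely many indices in the subsequence. This is a contradiction, so $D_n(c)\to0$.

**(Necessity in (i).)** The lattice $n^{-1}\mathbb Z^d$ has uncountably many disjoint translates, so one of them is a null set for the measure $E\nu_n$. Let $\mu_n$ be the image of $\nu_n$ under coordinatewise rounding down to this translate. Then $|f_n(t)-g_n(t)|\le|t|\sqrt d/n$, so (1) holds.

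We have $D_n(c)\ge|E\mu_n(c)-E\nu_n(c)|$. Thus $T_R(\mathcal B)$ is at least the total variation of $E\mu_n-E\nu_n$ on the open set $\{|x|>R\}$. Since $E\mu_n$ and $E\nu_n$ are mutually singular,
$$T_R(\mathcal B)\ge\sup_nE\nu_n(\{|x|>R\}).$$
If $(\nu_n)$ is not tight, Theorem 1 shows that weak approach fails.

**(Necessity in (iii).)** Suppose that $(\nu_n)$ is not Sidon tight. There is $\delta>0$ such that, for every $N$, inequality (2) with $\varepsilon=\delta$ is impossible for some $n$. It is then impossible for infinitely many $n$, since finitely many indices can always be accommodated by increasing $N$.

We construct indices $n_1<n_2<\cdots$ and disjoint finite sets $A_j\subset\mathbb Z^d\setminus\{0\}$. At step $j$, let $H=\{0\}\cup A_1\cup\dots\cup A_{j-1}$. Choose $n_j$, larger than the preceding indices, for which (2) is impossible with $\varepsilon=\delta$ and $N=|H|+j$. Put
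$$I_j(k)=I\bigl(p_{n_j}(k)\le1/j\bigr),\qquad\pi_j(k)=I_j(k)p_{n_j}(k),\qquad w_j(k)=E\pi_j(k).$$
From $\mathbb Z^d\setminus H$, successively delete q.i. sets of $w_j$-weight greater than $1/j$ for as long as possible. The process stops after fewer than $j$ deletions.

The set $S=H\cup\{k:p_{n_j}(k)>1/j\}$ is a random $N$-set. The $w_j$-weight of what remains after the deletions equals the expected $p_{n_j}$-mass outside $S$ and the deleted sets. By the choice of $n_j$, it exceeds $\delta$. So the remainder has a finite subset $A_j$, contained in one coset of $2\mathbb Z^d$, such that
$$w_j(A_j)\ge2^{-d}\delta,\qquad w_j(\Lambda)\le1/j\ \text{ for every q.i. }\Lambda\subset A_j.\tag{10}$$
Let $\mathcal J$ be an infinite set of indices $j$ for which the coset is the same.

For $j\in\mathcal J$ and signs $r_k$, $k\in A_j$, define
$$\rho_j=\sum_{k\in A_j}r_kI_j(k)\,\nu_{n_j}|_{Q_k},\qquad\mu_{n_j}=\frac{2\nu_{n_j}+\rho_j}{2+\hat\rho_j(0)},\tag{11}$$
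where $\hat\rho_j(t)=\int e^{it\cdot x}\rho_j(dx)$. For all other $n$, put $\mu_n=\nu_n$. Since $|\rho_j|\le\nu_{n_j}$, formula (11) defines a probability measure, and its denominator lies in $[1,3]$. From
$$\sigma_{n_j}=\frac{\rho_j-\hat\rho_j(0)\nu_{n_j}}{2+\hat\rho_j(0)}$$
we obtain
$$|f_{n_j}(t)-g_{n_j}(t)|\le|\hat\rho_j(t)|+|\hat\rho_j(0)|.\tag{12}$$

The cubes $Q_k$, $k\in\bigcup_{j\in\mathcal J}A_j$, are at mutual distance at least 1. Hence the function
$$c(x)=\sum_{j\in\mathcal J}\sum_{k\in A_j}r_k\bigl(\tfrac12-\operatorname{dist}(x,Q_k)\bigr)_+$$
belongs to $\mathcal B_L$ and equals $r_k/2$ on each such $Q_k$. Thus $\rho_j(c)=\pi_j(A_j)/2$, and
$$\sigma_{n_j}(c)\ge\tfrac16\pi_j(A_j)-|\hat\rho_j(0)|.\tag{13}$$

It remains to choose the signs. Expanding $e^{it\cdot(x-k)}$ on $Q_k$ in a power series, with multi-indices $\alpha$, gives
$$\hat\rho_j(t)=\sum_\alpha\frac{(it)^\alpha}{\alpha!}\sum_{k\in A_j}r_k\pi_{j\alpha}(k)e^{ik\cdot t},\qquad\pi_{j\alpha}(k)=I_j(k)\int_{Q_k}(x-k)^\alpha\,\nu_{n_j}(dx).$$
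Here $0\le\pi_{j\alpha}(k)\le\pi_j(k)$. By (10), Lemma 7 applies to every $\pi_{j\alpha}$ with $\eta=1/j$. Summing over $\alpha$ gives
$$E^*\sup_{t\in[-T,T]^d}E|\hat\rho_j(t)|\le K_1e^{dT}j^{-1/2}.$$
Take $T=T_j=(\log j)/(4d)$, and fix non-random signs on $A_j$ for which the supremum is at most $K_1j^{-1/4}$. The sets $A_j$ are disjoint, so these choices are compatible.

By (12), $E|f_n(t)-g_n(t)|\to0$ uniformly on bounded sets. On the other hand, $c$ is now a single non-random function, and (10) and (13) give
$$\liminf_{j\in\mathcal J}D_{n_j}(c)\ge2^{-d}\delta/6.$$
So u-weak approach fails. Here, as in (i), $\mu_n$ is a measurable function of $\nu_n$.

**(Necessity in (ii).)** Suppose that $(\nu_n)$ is not cluster tight. Repeat the construction of $n_j$ and $A_j$, using the failure of cluster tightness and omitting the deletion of q.i. sets. The first inequality in (10) still holds.

Define $\mu_{n_j}$ by (11), but now let the signs be random, independent of one another and of $\nu_{n_j}$. Including them in the expectation, we have
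$$E|\hat\rho_j(t)|^2\le E\sum_{k\in A_j}\pi_j(k)^2\le1/j$$
for every $t$. Thus (12) gives (1). For each realization of the signs, (13) holds with some $c\in\mathcal B_L$. Therefore
$$E\beta(\mu_{n_j},\nu_{n_j})\ge2^{-d}\delta/6-j^{-1/2},\qquad j\in\mathcal J,$$
and approach in metric fails. $\square$

Theorem 2 of [1] is the sufficiency half of (i), with $d=1$ and non-random $\nu_n$. When both sequences are non-random, the exact condition for approach in metric becomes the arithmetic one.

**Corollary 1** *For a sequence $(\nu_n)$ of non-random laws on $\mathbf R^d$, the following are equivalent.*

*(a) Every non-random sequence $(\mu_n)$ with $f_n-g_n\to0$ pointwise merges with $(\nu_n)$ in the Lévy–Prokhorov metric.*

*(b) Every non-random sequence $(\mu_n)$ with $f_n-g_n\to0$ uniformly on bounded sets merges with $(\nu_n)$ in that metric.*

*(c) The sequence $(\nu_n)$ is Sidon tight.*

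*Proof.* For non-random laws, Lemma 1 shows that u-weak approach is equivalent to $\beta(\mu_n,\nu_n)\to0$. The latter is equivalent to Lévy–Prokhorov merging by Dudley [8], Theorem 11.7.1. Now Theorem 2(iii) shows that (c) implies (a), and the last assertion of Theorem 2 shows that (b) implies (c). Clearly (a) implies (b). $\square$

In resampling one usually needs uniform closeness of distribution functions. Corollary 1 and Theorem 2 of [1] give it for tight sequences. Sidon tightness is enough.

**Corollary 2** *Let $d=1$, and let $(\nu_n)$ be non-random and Sidon tight. Assume that its distribution functions $G_n$ satisfy $\omega(h):=\sup_{n,x}\bigl(G_n(x+h)-G_n(x)\bigr)\to0$ as $h\downarrow0$. If (1) holds, then the distribution functions $F_n$ of $\mu_n$ satisfy*
$$\sup_x|F_n(x)-G_n(x)|\xrightarrow{P}0.$$

*Proof.* Let $0<h\le1$. Let $c_x$ equal 1 on $(-\infty,x]$, equal 0 on $[x+h,\infty)$, and be linear in between. Then $hc_x\in\mathcal B_L$ and $c_{x-h}\le I(\cdot\le x)\le c_x$. Hence
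$$\sup_xE|F_n(x)-G_n(x)|\le\frac2h\sup_{c\in\mathcal B_L}D_n(c)+\omega(h).$$
By Theorem 2(iii) and Lemma 1, and since $h$ is arbitrary, the left-hand side tends to zero. For an integer $m\ge2$, choose $x_{nl}$ with $G_n(x_{nl})=l/m$, $l=1,\dots,m-1$. By monotonicity,
$$\sup_x|F_n(x)-G_n(x)|\le\frac1m+\sum_{l=1}^{m-1}|F_n(x_{nl})-G_n(x_{nl})|.$$
Take expectations, let $n\to\infty$, and then let $m\to\infty$. $\square$

We finish with three examples. They show that the classes in Definition 3 are distinct, and that the sizes of the masses $p_n(k)$ alone do not decide Sidon tightness.

**Example 1.** Let $Y_n=a_n(Z_n)+W_n$, where the $a_n$ are arbitrary measurable functions and $(W_n)$ is tight. Then $\nu_n=\mathcal L(Y_n\mid Z_n)$ is cluster tight: take for $S_n$ the indices of the cubes within a large fixed distance of $a_n(Z_n)$. If $|a_n(Z_n)|\to\infty$ in probability, the sequence is not tight. Theorem 2(ii) still applies.

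**Example 2.** Let $Y_n=2^{K_n}+W_n$, where $K_n$ is any non-negative integer-valued random variable and $(W_n)$ is a tight sequence of real random variables. No independence is assumed. Given $\varepsilon>0$, choose $M\ge1$ with $P(|\lfloor W_n\rfloor|>M)\le\varepsilon$ for all $n$.

Fix an integer $m$ with $|m|\le M$, and fix the parity of $l$. The numbers $2^l+m$ with $2^l\ge4M$ are positive and have successive ratios at least 3, so they form a q.i. set. Hence, with probability at least $1-\varepsilon$, the variable $\lfloor Y_n\rfloor$ lies in the union of a fixed finite set and $2(2M+1)$ q.i. sets. So $(\mathcal L(Y_n))$ is Sidon tight, and Theorem 2(iii) applies. If $K_n$ is uniform on $\{1,\dots,n\}$ and $W_n=0$, then $\max_kp_n(k)=1/n$, and the sequence is not cluster tight.

**Example 3.** Counting subset sums shows that a q.i. subset of $\{1,\dots,M\}$ with $b$ points satisfies $2^b\le bM+1$. Thus $b=O(\log M)$ as $M\to\infty$. Let $K_n,K_n'$ be independent and uniform on $\{1,\dots,n\}$. Every q.i. set has mass $O((\log n)/n)$ under $\mathcal L(K_n)$. The law of $2^{K_n}+2^{K_n'}$ is carried by $\{1,\dots,2^{n+1}\}$ and has atoms of size at most $2/n^2$, so it gives every q.i. set mass $O(1/n)$. Neither sequence is Sidon tight, and for both of them the continuity theorem fails in all three modes.
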